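# Dimension Thresholds for Simultaneous Inference on Conditional Average Treatment Effects in Interaction Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how fast the number $k$ of covariates can grow if confidence intervals and simultaneous confidence bands for the conditional average treatment effect are to shrink. The outcome regressions are sums of $\beta$-Hölder functions of $q$ covariates each, with bounded total norm. Errors are sub-Gaussian, and the propensity score is restricted only by overlap. Let $k=n^a$.

If the propensity score is known and the covariates are independent with densities bounded above and below, intervals can shrink exactly when $a<1/q$, and bands over the whole covariate cube exactly when $a<1/(q+1)$. A closed-form estimator attains both thresholds by extrapolating column-subsampled distributional nearest neighbors (local polynomials if $\beta>1$) in the number of columns.

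If the propensity score is unknown, the thresholds become $\min\{1/q,2\beta/q^2\}$ and $\min\{1/(q+1),2\beta/q^2\}$. Balancing weights attain them, also when the covariates are only independent given latent factors and have conditional densities bounded below. No procedure improves on them, even with uniform covariates and a propensity score within $1/\log n$ of one half. We also find the optimal width exponents, except when the propensity score is unknown, $2\beta<q$, and $a$ is small.

## 1 Introduction

Juergens (2024) proposes to build simultaneous confidence bands for the conditional average treatment effect (CATE) from the distributional nearest neighbor (DNN) estimator of Steele (2009) and its two-scale version in Demirkaya et al. (2024). The appeal is a closed form that needs only sorting. That draft keeps the number of covariates fixed and mentions column subsampling as a possible extension.

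Individualized effects are of most interest when each individual is described by many covariates. We therefore ask how many covariates simultaneous inference can accommodate, and whether a closed-form method can reach that limit.

We answer both questions for regressions that are sums of $\beta$-Hölder interactions of order $q$ with bounded total norm. For $k=n^a$ independent covariates with densities bounded above and below, the critical values of $a$ are as follows. Uniformly valid inference with vanishing width is possible below them and impossible above them.

| | Interval at a point | Band over $[0,1]^k$ |
|---|---|---|
| Propensity score known | $1/q$ | $1/(q+1)$ |
| Propensity score unknown | $\min\{1/q,\ 2\beta/q^2\}$ | $\min\{1/(q+1),\ 2\beta/q^2\}$ |

For example, with Lipschitz three-way interactions an experiment supports intervals up to dimension $n^{1/3}$ and bands up to $n^{1/4}$. In an observational study both stop at $n^{2/9}$. In the classical case $k=q$ there is no such difference, because regressing within each treatment arm is already rate optimal.

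The first row is attained by applying the multi-scale idea to the number of sampled columns. The same construction shows that balancing weights attain the second row, and this part allows strongly dependent covariates. The main technical result is the lower bound behind $2\beta/q^2$. It hides confounding in a chain of rough Gaussian fields, in a way that small groups of neighboring observations cannot reveal.

**Related literature.** Nonparametric CATE inference typically conditions on a fixed number of covariates. Further covariates enter through nuisance functions that must be estimated at prescribed rates (Semenova and Chernozhukov 2021; Ritzwoller and Syrgkanis 2024; Juergens 2026). The minimax results of Kennedy et al. (2024), Hou and Li (2026), and Liu and Neykov (2026) concern Hölder classes in fixed dimension.

For interaction models, Stone (1994) and Yang and Tokdar (2015) study integrated loss. Gregory, Mammen, and Wahl (2021) treat inference on one component of a sparse additive model. To our knowledge, the thresholds above are new.

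That knowledge of the propensity score can be indispensable is the message of Robins and Ritov (1997), who consider average effects without smoothness. Cai and Guo (2017) find a related gap between known and unknown designs in sparse linear regression. Our results locate such a gap for the CATE under smoothness and interaction restrictions.

Section 2 states the model and Section 3 introduces the estimators. Sections 4 and 5 treat pointwise and uniform inference. Proofs are in the appendices.

### 1.1 Notation

Write $[k]=\{1,\ldots,k\}$ and $x_S=(x_j)_{j\in S}$. The elementary symmetric polynomial of degree $l$ is $e_l$, with $e_0=1$. For $\beta>0$, put $r=\lceil\beta\rceil-1$ and

$$\|g\|_\beta=\max_{|\mathbf a|\le r}\|\partial^{\mathbf a}g\|_\infty+\max_{|\mathbf a|=r}\sup_{u\ne u'}\frac{|\partial^{\mathbf a}g(u)-\partial^{\mathbf a}g(u')|}{\|u-u'\|_\infty^{\beta-r}},\qquad \nu=\frac{\beta}{2\beta+q}. \tag{1.1}$$

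Constants $c,C>0$ may change from line to line. They depend only on the fixed parameters $q,\beta,L,\mathfrak p,\mathfrak c,\alpha$ introduced below, and on $\delta$ where it appears. The symbols $\lesssim$ and $\asymp$ hide such constants. All results are for $n$ larger than a constant of the same kind. For simplicity, $n$ is even.

## 2 Setup

**Assumption 1 (Treatment Effect DGP).** *The observations $(X_i,W_i,Y_i)$, $i\in[n]$, are i.i.d., with $X\in[0,1]^k$, $k\ge\log n$, $W\in\{0,1\}$, and*

$$Y=\mu_W(X)+\varepsilon,\qquad \mathbb E[e^{t\varepsilon}\mid X,W]\le e^{t^2/2}\quad\text{for all }t\in\mathbb R. \tag{2.1}$$

*The propensity score $\pi(x)=\mathbb P(W=1\mid X=x)$ takes values in $[\mathfrak p,1-\mathfrak p]$, where $\mathfrak p\in(0,1/2)$.*

The target is $\tau=\mu_1-\mu_0$, which is the CATE under unconfoundedness.

**Assumption 2 (Interactions of Order $q$).** *Both $\mu_0$ and $\mu_1$ belong to*

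$$\mathcal F(L)=\Big\{x\mapsto\sum_{S\subset[k],\,|S|=q}g_S(x_S)\ :\ \sum_S\|g_S\|_\beta\le L\Big\}. \tag{2.2}$$

This is the convex hull of the Hölder balls of functions of $q$ covariates. It allows a few strong interactions as well as many weak ones. Our thresholds refer to this normalization, with $L$ fixed.

We use two conditions on the covariates, with a constant $\mathfrak c\in(0,1)$. The first implies the second.

**Assumption 3 (Independent Covariates).** *The coordinates of $X$ are independent. Their laws $P_j$ are unknown and have densities with values in $[\mathfrak c,1/\mathfrak c]$.*

**Assumption 4 (Idiosyncratic Variation).** *The law of $X$ satisfies $P_X\ge\mathfrak cP^\circ$ for some law $P^\circ$ of the following form. Given a latent variable $U$, the coordinates are independent with densities $f_j(\cdot\mid U)\ge\mathfrak c$ on $[0,1]$.*

The latent variable is unrestricted, so Assumption 4 covers nonlinear factor models with any number of factors. It also covers every joint density bounded below by $\mathfrak c$.

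We consider two sets of points of interest, each with a complexity $z$:

$$\mathcal X=\{x\},\quad z=\log n,\qquad\text{or}\qquad \mathcal X=[0,1]^k,\quad z=k\log n. \tag{2.3}$$

**Definition 1 (Minimax Half-Width).** *Fix $\alpha\in(0,1/2)$. The minimax half-width over $\mathcal X$ is the infimum of all $\rho$ for which some estimator satisfies*

$$\mathbb P\Big(\sup_{x\in\mathcal X}|\widehat\tau(x)-\tau(x)|\le\rho\Big)\ge1-\alpha \tag{2.4}$$

*under every distribution in the model. We denote it by $\rho_{\rm kn}(\mathcal X)$ under Assumptions 1–3 when the estimator may use $\pi$. We denote it by $\rho_{\rm un}(\mathcal X)$ under Assumptions 1, 2, and 4 when it may not.*

Bands of random width are covered by passing to their midpoints. The zero estimator shows that both half-widths are at most $2L$.

## 3 Column-Extrapolated Distributional Nearest Neighbor Estimator

For $\mathcal X=\{x\}$, put $\mathcal X_n=\{x\}$. For $\mathcal X=[0,1]^k$, let $\mathcal X_n$ be the regular grid of mesh $1/\lceil n^{1/\min(\beta,1)}\rceil$, and evaluate all estimators at a nearest grid point. Then $\log|\mathcal X_n|\lesssim z$, and rounding changes each $\mu_w$ by at most $qL/n$.

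### 3.1 Known Propensity Score

Define the Horvitz–Thompson scores

$$V_i=\Big(\frac{W_i}{\pi(X_i)}-\frac{1-W_i}{1-\pi(X_i)}\Big)Y_i,\qquad\text{so that}\qquad \mathbb E[V_i\mid X_i]=\tau(X_i). \tag{3.1}$$

Split the sample into two equal folds. From a fold $I$ and an integer scale $s\ge2$, we construct a weight function for each column $j$. For $\beta\le1$, let

$$K_j(t,u)=s\binom{n/2}{s-1}^{-1}\binom{N_j(t,u)}{s-1},\qquad N_j(t,u)=\#\{i\in I:|X_{ij}-t|>|u-t|\}. \tag{3.2}$$

This is $n/2+1$ times the DNN weight at $t$ of an observation $u$ added to the fold.

For $\beta>1$ we use a local polynomial version. Choose an interval $B\subset[0,1]$ of length $1/s$ containing $t$, and set

$$\mathbf p(u)=\big(s^l(u-t)^l\big)_{l=0}^r\mathbb 1(u\in B),\quad \widehat\Gamma=\frac{2s}{n}\sum_{i\in I}\mathbf p(X_{ij})\mathbf p(X_{ij})^\top,\quad K_j(t,u)=s\,\mathbf p(t)^\top\widehat\Gamma^{-1}\mathbf p(u). \tag{3.3}$$

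Under Assumption 3, the eigenvalues of $\Gamma=\mathbb E\widehat\Gamma$ lie in $[2c_0,C]$ for a constant $c_0>0$. If $\widehat\Gamma$ has an eigenvalue below $c_0$, we put $K_j=0$.

**Definition 2 (Column-Extrapolated Estimator).** *Let $K_{ij}=K_j(x_j,X_{ij})$ be computed from the fold that does not contain $i$. Define*

$$\tilde\tau_m(x)=\binom km^{-1}\sum_{|S|=m}\frac1n\sum_{i=1}^nV_i\prod_{j\in S}K_{ij},\qquad \widehat\tau(x)=\sum_{m=0}^q\Big(\prod_{\substack{0\le m'\le q\\m'\ne m}}\frac{k-m'}{m-m'}\Big)\tilde\tau_m(x). \tag{3.4}$$

Here $\tilde\tau_m$ averages over all subsamples of $m$ columns, and $\widehat\tau$ extrapolates from $m\le q$ to $m=k$. For $q=1$ it is the two-scale combination $(1-k)\tilde\tau_0+k\tilde\tau_1$. Multiplying one-dimensional weights ensures that a column is smoothed identically in every subsample containing it.

**Theorem 3.1 (Closed Form).** *With $A_i=(K_{ij}-1)_{j\in[k]}$,*

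$$\widehat\tau(x)=\frac1n\sum_{i=1}^nV_i\sum_{l=0}^qe_l(A_i). \tag{3.5}$$

*Given the column weights, this takes $O(nkq)$ arithmetic operations.*

Nearest neighbors on random sets of columns go back to Ho (1998) and Bay (1998). Equation 3.5 is a truncated functional ANOVA expansion (see Rabitz and Aliş 1999). Duvenaud, Nickisch, and Rasmussen (2011) use elementary symmetric polynomials to evaluate similar sums.

**Theorem 3.2 (Error of the Column-Extrapolated Estimator).** *Let Assumptions 1–3 hold, let $k^qz\le n$, and take $s=1+\lceil(n/(k^qz))^{1/(2\beta+q)}\rceil$. With probability at least $1-C/\log n$,*

$$\sup_{x\in\mathcal X}|\widehat\tau(x)-\tau(x)|\le C\Big(\frac{k^qz}{n}\Big)^\nu. \tag{3.6}$$

Of Assumption 2, the proof uses only that $\tau\in\mathcal F(2L)$ and that $\mu_0$ is bounded.

### 3.2 Unknown Propensity Score

When $\pi$ is unknown, we search for weights that reproduce the point of interest on every set of $q$ columns.

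**Definition 3 (Column-Balanced Confidence Band).** *For $\gamma\in\mathbb R^n$, let*

$$\mathrm{Imb}_x(\gamma)=\max_{|S|=q}\ \sup_{\|g\|_\beta\le1}\Big|\sum_i\gamma_ig(X_{i,S})-g(x_S)\Big|. \tag{3.7}$$

*For $w\in\{0,1\}$, let $R_w(x)$ be the minimum of the convex function*

$$L\cdot\mathrm{Imb}_x(\gamma)+\sqrt{2\log(4|\mathcal X_n|/\alpha)}\,\|\gamma\|_2 \tag{3.8}$$

*over all $\gamma$ supported on $\{i:W_i=w\}$. Let $\gamma^w(x)$ be the minimizer of least norm. The band is*

$$\widehat{\mathcal C}(x)=\sum_i\big(\gamma_i^1(x)-\gamma_i^0(x)\big)Y_i\ \pm\ \big(R_0(x)+R_1(x)+2qL/n\big). \tag{3.9}$$

This is the bias-aware construction of Donoho (1994), developed for treatment effects by Kallus (2020) and Armstrong and Kolesár (2021). What we add is its width in growing dimension. As in Hirshberg and Wager (2021), we compare the minimizer with infeasible weights, which here come from column extrapolation. Put

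$$b_n=\begin{cases}n^{-1/2},&2\beta>q,\\ n^{-1/2}\log n,&2\beta=q,\\ n^{-\beta/q},&2\beta<q.\end{cases} \tag{3.10}$$

**Theorem 3.3 (Coverage and Width of the Balanced Band).** *Under Assumptions 1 and 2, $\tau(x)\in\widehat{\mathcal C}(x)$ for all $x\in\mathcal X$ with probability at least $1-\alpha$. If Assumption 4 also holds, then with probability at least $1-1/n$ the largest half-width is at most*

$$C\big(k^q(z/n+b_n^2)\big)^\nu. \tag{3.11}$$

## 4 Pointwise Inference

**Theorem 4.1 (Optimal Length of Confidence Intervals).** *For every $x\in[0,1]^k$,*

$$\min\{1,(k^q/n)^\nu\}\lesssim\rho_{\rm kn}(\{x\})\lesssim(k^q\log n/n)^\nu. \tag{4.1}$$

*The lower bound also holds for $\rho_{\rm un}(\{x\})$.*

By Theorem 3.3, ignorance of $\pi$ costs at most logarithmic factors when $2\beta\ge q$. For $2\beta<q$, Equation 3.11 contains an additional term with a simple origin. A sample of size $n$ resolves a $q$-dimensional marginal only to distance $n^{-1/q}$, and weights that reach a point of interest in dimension $k$ amplify the resulting error $n^{-\beta/q}$ by about $k^{q/2}$.

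With a known propensity score this error averages out. The next theorem shows that without one it cannot be removed.

**Theorem 4.2 (Cost of an Unknown Propensity Score).** *For every $\delta>0$ and every $x\in[0,1]^k$,*

$$\rho_{\rm un}(\{x\})\ge c\,\min\Big\{1,\ n^{-\delta}k^qn^{-\beta/q},\ n^{-\delta}\big(k^qn^{-2\beta/q}\big)^\nu\Big\}. \tag{4.2}$$

*The bound remains true if $X$ is known to be uniform, the errors are Gaussian, $\mu_0=0$, and $\|\pi-1/2\|_\infty\le1/\log n$.*

The proof places $J$ independent rough fields on $J$ disjoint sets of $q$ columns. Selection into treatment ties the first field to a known function $\xi$ and each later field to its predecessor. Among the treated, the outcome is correlated only with the last field. Nevertheless, its regression on the entire chain has a nonzero coefficient on $\xi$.

To learn the sign of this coefficient, one needs a connected group of observations with close neighbors in all $J$ sets of columns. Once each field has slightly more than $n^{1+1/J}$ cells, such groups do not occur. Taking $J$ large gives the result.

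Comparing two mixtures of fine-scale perturbations follows Robins et al. (2009) and Kennedy et al. (2024). Aronow and Lopatto (2026) use moment matching of arbitrarily high order for variance estimation under rough designs. The Gaussian chain is what keeps our regression functions inside the interaction class.

**Remark 1 (Independence Cannot Be Dropped from Theorem 3.2).** In the construction, at least a third of the units are treated with probability tending to one, and their covariate density is uniformly close to one. Keep only these units, assign each a new treatment by a fair coin, and replace the outcome by independent standard normal noise for the new controls. This simulates a randomized experiment with the same CATE. Hence Equation 4.2 also holds for randomized experiments under Assumption 4.

## 5 Uniform Inference

Simultaneous coverage of the cube costs one more power of the dimension.

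**Theorem 5.1 (Optimal Width of Confidence Bands).** *Let $\mathcal X=[0,1]^k$. Both $\rho_{\rm kn}(\mathcal X)$ and $\rho_{\rm un}(\mathcal X)$ are at least $c\min\{1,(k^{q+1}/n)^\nu\}$. If $k^{q+1}\le n^{1-\delta}$ for some $\delta>0$, then*

$$\rho_{\rm kn}(\mathcal X)\asymp\Big(\frac{k^{q+1}\log n}{n}\Big)^\nu. \tag{5.1}$$

*If in addition $2\beta\ge q$, then $\rho_{\rm un}(\mathcal X)$ has the same order.*

Combining the preceding results gives the main theorem.

**Theorem 5.2 (Dimension Thresholds and Width Exponents).** *Let $k=\lceil n^a\rceil$ with $a>0$. Put $\kappa=1$ if $\mathcal X$ is a point and $\kappa=1-a$ if $\mathcal X$ is the cube. Put $\kappa'=\min\{\kappa,2\beta/q\}$.*

1. *We have $\rho_{\rm kn}(\mathcal X)\to0$ if and only if $qa<\kappa$. In that case $\rho_{\rm kn}(\mathcal X)=n^{-\nu(\kappa-qa)+o(1)}$.*
2. *We have $\rho_{\rm un}(\mathcal X)\to0$ if $qa<\kappa'$, and $\liminf\rho_{\rm un}(\mathcal X)>0$ if $qa>\kappa'$.*
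3. *Suppose that $qa<\kappa'$, and that either $\kappa'=\kappa$ or $a\ge\beta/(q(q+\beta))$. Then $\rho_{\rm un}(\mathcal X)=n^{-\nu(\kappa'-qa)+o(1)}$.*

*Parts 2 and 3 remain true if Assumption 4 is replaced by Assumption 3.*

## 6 Conclusion

In interaction models with independent covariates and a known propensity score, extrapolating in the number of columns gives a closed-form estimator that reaches the optimal dimension thresholds. An unknown propensity score caps both thresholds at $2\beta/q^2$, and balancing weights attain the capped values.

Several questions remain. When $\kappa'<\kappa$ and $a<\beta/(q(q+\beta))$, the widths vanish but our upper and lower exponents differ. We do not settle the boundary case $a=2\beta/q^2$ when that constraint is binding. Finally, the bands are conservative and require the model constants, including $q$, $\beta$, and $L$, to be specified.

## A Useful Results

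We use Bernstein's inequality in the following form. Suppose that $\mathbb E|Z|^l\le l!\,\sigma^2B^{l-2}$ for all integers $l\ge2$. Then the mean of $n$ independent copies is within $C(\sigma\sqrt{t/n}+Bt/n)$ of $\mathbb EZ$ with probability at least $1-2e^{-t}$. By Hoeffding (1963, Section 5), the same holds for a U-statistic of order $s$ with such a kernel, with $\lfloor n/s\rfloor$ in place of $n$.

**Lemma A.1 (Weighted Hölder Processes).** *Let $D$ be a function of one observation with $|D|\lesssim v$ and $\mathbb ED^2\lesssim v$. Let $|S|=q$ and $t\lesssim n/v$. With probability at least $1-e^{-t}$,*

$$Z:=\sup_{\|g\|_\beta\le1}\Big|\frac1n\sum_iD_ig(X_{i,S})-\mathbb E[Dg(X_S)]\Big|\lesssim\sqrt v\,\big(b_n+\sqrt{t/n}\big). \tag{A.1}$$

*Proof of Lemma A.1.* The unit Hölder ball on $[0,1]^q$ has sup-norm entropy at most $Cu^{-q/\beta}$ at radius $u$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Put $\|D\|_n^2=n^{-1}\sum_iD_i^2$. A $u$-net of that ball gives a $u\|D\|_n$-net of the products $Dg$ in the empirical $L^2$ norm. Symmetrization and the truncated entropy integral therefore give

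$$\mathbb EZ\lesssim\mathbb E\|D\|_n\ \inf_{0<u_0<1}\Big(u_0+n^{-1/2}\int_{u_0}^1u^{-q/(2\beta)}\,du\Big)\lesssim\sqrt v\,b_n.$$

The inequality of Bousquet (2002) gives $Z\le2\mathbb EZ+C\sqrt{vt/n}+Cvt/n$ with probability at least $1-e^{-t}$. Since $vt/n\lesssim1$, the claim follows. ■

**Lemma A.2 (Extrapolated Weights).** *Let $X$ have independent coordinates with laws $P_j$, and let $s\ge1$. Let $K_j$ be fixed functions on $[0,1]$ such that, for every univariate $g$,*

$$|K_j|\lesssim s,\qquad\int|K_j|\,dP_j\lesssim1,\qquad\Big|\int gK_j\,dP_j-g(x_j)\Big|\le b\|g\|_\beta. \tag{A.2}$$

*Put $A_j=K_j(X_j)-1$ and $\bar A_j=\mathbb EA_j$, and suppose that*

$$d:=\Big|\sum_j\bar A_j\Big|+\Big(\sum_j\bar A_j^2\Big)^{1/2}\lesssim1.$$

*Then $\omega=\sum_{l\le q}e_l(A)$ satisfies, with $v=(ks)^q$ and for all $|S|=q$,*

$$|\omega|\lesssim v,\qquad\mathbb E\omega^2\lesssim v,\qquad\big|\mathbb E[\omega g(X_S)]-g(x_S)\big|\lesssim(b+d)\|g\|_\beta. \tag{A.3}$$

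*Proof of Lemma A.2.* The first bound follows by counting terms.

Let $B\subset[k]$ with $|B|\le q$. The first power sum of $(\bar A_j)_{j\notin B}$ is at most $\sqrt q\,d$ in absolute value, and the $l$-th is at most $d^l$ for $l\ge2$. Newton's identities give

$$|e_l(\bar A_{B^c})|\lesssim d^l,\qquad1\le l\le q. \tag{A.4}$$

Substituting $A_j=(A_j-\bar A_j)+\bar A_j$ yields

$$\omega=\sum_{|B|\le q}\Big(\sum_{l=0}^{q-|B|}e_l(\bar A_{B^c})\Big)\prod_{j\in B}(A_j-\bar A_j).$$

The products are orthogonal, their coefficients are bounded, and $\operatorname{Var}(A_j)\le\int K_j^2\,dP_j\lesssim s$. This proves the second bound.

For the third, independence gives

$$\mathbb E[\omega g(X_S)]=\sum_{B\subset S}\mathbb E\Big[g(X_S)\prod_{j\in B}A_j\Big]\sum_{l=0}^{q-|B|}e_l(\bar A_{S^c}).$$

By Equations A.2 and A.4, the terms with $l\ge1$ contribute $O(d\|g\|_\beta)$. The terms with $l=0$ sum to $\int g\prod_{j\in S}(K_j\,dP_j)$. Replace the measures $K_j\,dP_j$ by point masses at $x_j$, one at a time. By Equation A.2, each replacement costs $O(b\|g\|_\beta)$. ■

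**Lemma A.3 (Column Weights).** *Let Assumption 3 hold and let $2\le s\le2+n^{1/(2\beta+1)}$. Fix $j$ and $x_j$. Write $K_j=K_j(x_j,\cdot)$, $\bar A_j=\int K_j\,dP_j-1$, and $\Delta=\sqrt{s\log n/n}$. Then*

$$|\mathbb E\bar A_j|\lesssim s/n,\qquad\mathbb E\bar A_j^2\lesssim s/n. \tag{A.5}$$

*For any constant $C_1$, with probability at least $1-n^{-C_1}$, we have $|\bar A_j|\lesssim\Delta$ and Equation A.2 holds with $b\lesssim s^{-\beta}+\Delta$.*

*Proof of Lemma A.3.* First let $\beta\le1$. Then $0\le K_j\le s$. Put $F(u)=\mathbb P(|X_j-x_j|\le|u-x_j|)$, so that $F(X_j)$ is uniform and $F(u)\ge\mathfrak c|u-x_j|$.

For $y\in\{0,\beta\}$, the integral $\int F^yK_j\,dP_j$ is a U-statistic of order $s-1$. Its kernel is $sF_*^{1+y}/(1+y)$, where $F_*$ is the minimum of $s-1$ independent uniform variables. The kernel is at most $sF_*$, and $\mathbb P(sF_*>t)\le e^{-t/2}$. Its mean is $1$ for $y=0$ and $O(s^{-\beta})$ for $y=\beta$.

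Hence $\mathbb E\bar A_j=0$, and the usual variance bound for U-statistics gives $\mathbb E\bar A_j^2\lesssim s/n$. By Bernstein's inequality, both integrals are within $C\Delta$ of their means with the stated probability. The claim follows from

$$\Big|\int gK_j\,dP_j-g(x_j)\Big|\le\|g\|_\beta\Big(|\bar A_j|+\mathfrak c^{-\beta}\int F^\beta K_j\,dP_j\Big).$$

Now let $\beta>1$. The first two bounds in Equation A.2 hold surely. Put $E=\widehat\Gamma-\Gamma$. Its entries are averages of centered variables of size $O(s)$ and variance $O(s)$. Thus $\mathbb E\|E\|^2\lesssim s/n$, and $\|E\|\lesssim\Delta$ with the stated probability. Moreover,

$$\int K_j\mathbf p^\top dP_j=\mathbf p(x_j)^\top-\mathbf p(x_j)^\top\Gamma^{-1}E+O(\|E\|^2). \tag{A.6}$$

For $\|E\|\le c_0$, this follows by expanding $\widehat\Gamma^{-1}\Gamma$. Otherwise every term is $O(\|E\|^2)$. The first coordinate of Equation A.6 gives $|\mathbb E\bar A_j|\lesssim s/n$. Since $\bar A_j$ is bounded, it also gives $|\bar A_j|\lesssim\|E\|$.

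Finally, on $B$, Taylor's theorem writes $g$ as a linear combination of the entries of $\mathbf p$, with coefficients $O(\|g\|_\beta)$, plus a remainder $O(s^{-\beta}\|g\|_\beta)$. Equation A.6 then yields the last bound in Equation A.2. ■

**Lemma A.4 (Test Functions).** *Let $X$ be uniform, and let $I_1,\ldots,I_q\subset[k]$ be disjoint sets of size $\ell=\lfloor k/(2q)\rfloor$. For $x\in[0,1]^k$ and $0<h\le1$, there is a function*

$$\Psi_{x,h}(u)=\prod_{m=1}^q\Big(\frac1\ell\sum_{j\in I_m}\psi_j(u_j)\Big) \tag{A.7}$$

*with $\psi_j(x_j)=1$ and $\psi_j(u_j)=0$ for $|u_j-x_j|\ge h/2$, such that:*

1. *$\Psi_{x,h}(x)=1$ and $h^\beta\Psi_{x,h}\in\mathcal F(C)$;*
2. *$\mathbb E\Psi_{x,h}(X)^2\le(h/\ell)^q$;*
3. *$|\Psi_{x,h}(X)|\lesssim(\log n)^q\max\{(h/k)^{q/2},k^{-q}\}$ with probability at least $1-Cn^{-2}$.*

*Proof of Lemma A.4.* Take a smooth $\phi:\mathbb R\to[0,1]$ supported in $(-1/8,1/8)$ with $\phi(0)=1$. Let $x_j'=x_j+h/4$ if $x_j\le1/2$, and $x_j'=x_j-h/4$ otherwise. Define

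$$\psi_j(t)=\phi\big((t-x_j)/h\big)-c_j\phi\big((t-x_j')/h\big).$$

The two supports are disjoint, and the second lies in $[0,1]$. We can therefore choose $c_j\in(0,1]$ with $\int_0^1\psi_j=0$. Then $|\psi_j|\le1$ and $\int_0^1\psi_j^2\le h$.

The function $\Psi_{x,h}$ is an average of products of $q$ such functions, each product having Hölder norm $O(h^{-\beta})$. This proves part 1. Part 2 follows from independence, and part 3 from Bernstein's inequality applied to each factor. ■

## B Proofs for Results in Section 3

*Proof of Theorem 3.1.* Counting the supersets of a given set shows that

$$\binom km^{-1}\sum_{|S|=m}\prod_{j\in S}(1+A_{ij})=\sum_{l=0}^q\frac{\binom ml}{\binom kl}e_l(A_i),\qquad0\le m\le q.$$

The right side is a polynomial in $m$ of degree at most $q$. Equation 3.4 is the Lagrange formula for its value at $m=k$, which is $\sum_{l\le q}e_l(A_i)$. The $e_l(A_i)$ are the first $q+1$ coefficients of $t\mapsto\prod_j(1+tA_{ij})$, and these take $O(kq)$ operations. ■

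*Proof of Theorem 3.2.* Put $v=(ks)^q$. The choice of $s$ gives

$$s^{-\beta}\asymp\sqrt{vz/n}\asymp(k^qz/n)^\nu\le1. \tag{B.1}$$

The estimator is the average of two terms, one for each fold, so it suffices to treat one of them.

As $x$ ranges over $\mathcal X_n$, there are at most $n^C$ pairs $(j,x_j)$. Hence the event of Lemma A.3 holds for all of them with probability at least $1-1/n$. On this event,

$$\Big(\sum_j\bar A_j^2\Big)^{1/2}\lesssim\sqrt k\,\Delta\le\sqrt{ksz/n}.$$

We also have $|\sum_j\bar A_j|\lesssim\sqrt{ksz/n}$. For the cube, this holds because $k\Delta=\sqrt{ksz/n}$. For a point, independence of the columns and Equation A.5 give $\mathbb E(\sum_j\bar A_j)^2\lesssim ks/n$, so it holds with probability at least $1-C/\log n$.

Condition on the fold used for the weights. Since $ks\le v$, Lemma A.2 applies at every $x\in\mathcal X_n$ with $b+d\lesssim\sqrt{vz/n}$. Summing over the components of $\tau\in\mathcal F(2L)$ gives

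$$|\mathbb E[V\omega]-\tau(x)|\lesssim\sqrt{vz/n}.$$

Overlap and sub-Gaussianity give $\mathbb E[|V|^l\mid X]\le l!\,C^l$. Hence $\mathbb E|V\omega|^l\le l!\,Cv(Cv)^{l-2}$. Apply Bernstein's inequality on the other fold with $t=Cz$, and take a union bound over $\mathcal X_n$. The sampling error is $O(\sqrt{vz/n})$ uniformly, with probability at least $1-1/n$. Equation B.1 and the rounding bound complete the proof. ■

*Proof of Theorem 3.3.* Condition on all covariates and treatments. For $x\in\mathcal X_n$ and $\gamma=\gamma^w(x)$,

$$\Big|\sum_i\gamma_iY_i-\mu_w(x)\Big|\le L\cdot\mathrm{Imb}_x(\gamma)+\Big|\sum_i\gamma_i\varepsilon_i\Big|.$$

The last term exceeds $t\|\gamma\|_2$ with probability at most $2e^{-t^2/2}$. A union bound over $x$ and $w$, followed by rounding, proves coverage.

For the width, we may assume $k^q(z/n+b_n^2)\le1$, since $\gamma=0$ gives $R_w(x)\le L$. Put

$$s=\big(k^q(z/n+b_n^2)\big)^{-1/(2\beta+q)},\qquad v=(ks)^q,\qquad\text{so that}\qquad v(z/n+b_n^2)=s^{-2\beta}\le1.$$

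Fix $x$ and $w$. On an interval in $[0,1]$ of length $1/s$ containing $x_j$, let $K_j^\circ$ be the polynomial of degree at most $r$ that satisfies $\int pK_j^\circ\,du=p(x_j)$ for all polynomials $p$ of degree at most $r$. Extend it by zero. Scaling gives $|K_j^\circ|\lesssim s$.

Under $P^\circ$ and given $U$, apply Lemma A.2 with $K_j=K_j^\circ/f_j(\cdot\mid U)$. Here $d=0$, and Taylor's theorem gives $b\lesssim s^{-\beta}$. With the resulting $\omega=\omega(X,U)$, define

$$D=\frac{\mathbb 1(W=w)}{\mathbb P(W=w\mid X)}\cdot\frac{dP^\circ}{dP_X}(X)\cdot\mathbb E^\circ[\omega\mid X]. \tag{B.2}$$

The first two factors are bounded by $1/\mathfrak p$ and $1/\mathfrak c$. Therefore $|D|\lesssim v$ and $\mathbb ED^2\lesssim v$. Moreover, $\mathbb E[Dg(X_S)]=\mathbb E^\circ[\omega g(X_S)]$, which is within $Cs^{-\beta}\|g\|_\beta$ of $g(x_S)$.

Consider the weights $\gamma_i=D_i/n$, which are supported on arm $w$, and take $t=Cz$. Lemma A.1 and a union bound over $S$ give

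$$\mathrm{Imb}_x(\gamma)\lesssim s^{-\beta}+\sqrt v\,(b_n+\sqrt{z/n})\lesssim s^{-\beta}.$$

Since $D^2\lesssim v^2$ and $\mathbb ED^4\lesssim v^3$, Bernstein's inequality gives $n^{-1}\sum_iD_i^2\lesssim v$. Thus $\sqrt z\,\|\gamma\|_2\lesssim s^{-\beta}$.

Because $k^q\le n$ and $\log|\mathcal X_n|\lesssim z$, these bounds hold for all $x$ and $w$ with probability at least $1-1/n$. The minimum in Equation 3.8 is no larger than its value at these weights. Hence $R_w(x)\lesssim s^{-\beta}$, which is Equation 3.11. ■

## C Proofs for Results in Section 4

*Proof of Theorem 4.1.* The upper bound follows from Theorem 3.2 if $k^q\log n\le n$, and from $\rho_{\rm kn}\le2L$ otherwise.

For the lower bound, take $X$ uniform, $\pi=1/2$, $\mu_0=0$, and standard normal errors. Compare $\mu_1=0$ with $\mu_1=c_1h^\beta\Psi_{x,h}$, where $h^\beta=\min\{1,(k^q/n)^\nu\}$. By Lemma A.4, both belong to $\mathcal F(L)$ for small $c_1$.

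The Kullback–Leibler divergence between the two samples is at most $nc_1^2h^{2\beta+q}\ell^{-q}\le Cc_1^2$. For small $c_1$, Pinsker's inequality makes their total variation distance less than $1-2\alpha$. Equation 2.4 then fails for every $\rho<c_1h^\beta/2$. ■

*Proof of Theorem 4.2.* Put

$$b=n^{-\beta/q-\delta},\qquad h^\beta=\min\{1,\ k^qb,\ (k^qb^2)^\nu\}.$$

Since $2\nu<1$, it suffices to show that $\rho_{\rm un}(\{x\})\ge ch^\beta$. The definition of $h$ implies

$$h^\beta\max\{(h/k)^{q/2},k^{-q}\}\le b. \tag{C.1}$$

Throughout, $X$ is uniform and $\mu_0=0$.

**Step 1: The hidden fields.** Fix an integer $J\ge2$ with $\beta/(qJ)\le\delta/2$. For large $n$ we have $k\ge2qJ$. We can thus choose disjoint sets $T_1,\ldots,T_J$ of $q$ columns each, outside the sets $I_m$ of Lemma A.4. Put

$$M=\big\lceil(n^{1+1/J}\log n)^{1/q}\big\rceil,\qquad\theta=(\log n)^{-3},\qquad\eta=M^{-\beta}(\log n)^{-2}.$$

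Let $\chi$ be a smooth function supported in $(-1,1)^q$ with $\sum_{\mathbf m\in\mathbb Z^q}\chi^2(\cdot-\mathbf m)=1$. For each level $l\in[J]$, define

$$g_l(u)=\sum_{\mathbf m\in\{0,\ldots,M\}^q}G_{l,\mathbf m}\,\chi(Mu_{T_l}-\mathbf m),\qquad\mathbf g=(g_1,\ldots,g_J)^\top. \tag{C.2}$$

The coefficients $G_{l,\mathbf m}$ are independent standard normal variables, except that we set $G_{l,\mathbf m}=0$ whenever $\chi(Mx_{T_l}-\mathbf m)\ne0$. Thus $\mathbf g(x)=0$.

Call two points $u,u'$ *$l$-linked* if $\|u_{T_l}-u'_{T_l}\|_\infty<2/M$. Points that are not $l$-linked use disjoint sets of coefficients of $g_l$. If $u$ is not linked to $x$ at any level, then $\mathbf g(u)$ is a standard normal vector.

**Step 2: Two priors.** Let $\Sigma$ be the $J\times J$ tridiagonal matrix with diagonal entries $1$ and off-diagonal entries $\theta$. The cofactor formula and $\det\Sigma\le1$ give

$$|(\Sigma^{-1})_{J1}|=\theta^{J-1}/\det\Sigma\ge\theta^{J-1}.$$

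Choose $c_1$ so that $c_1h^\beta\Psi_{x,h}\in\mathcal F(L/2)$, and set

$$\xi=-\frac{c_1h^\beta}{\eta\theta(\Sigma^{-1})_{J1}}\,\Psi_{x,h}. \tag{C.3}$$

Let $\varphi_\Sigma$ denote the centered normal density with covariance $\Sigma$, and let $\mathbf e_l$ be the $l$-th unit vector. Define

$$f(u)=\frac{\varphi_\Sigma\big(\mathbf g(u)-\theta\xi(u)\mathbf e_1\big)}{\varphi_{\rm Id}(\mathbf g(u))},\qquad\mu_1^\pm(u)=\pm\eta\,\mathbf e_J^\top\Sigma^{-1}\big(\mathbf g(u)-\theta\xi(u)\mathbf e_1\big). \tag{C.4}$$

Let $\pi$ be $f/2$ clipped to $[1/2-1/\log n,\ 1/2+1/\log n]$. Let the errors be normal with variance $\sigma^2=1-\eta^2(\Sigma^{-1})_{JJ}\in(0,1)$. Each choice of sign defines a prior on data distributions, and Assumption 1 holds for every draw.

By Equation C.3,

$$\mu_1^\pm=\pm\big(\eta\,\mathbf e_J^\top\Sigma^{-1}\mathbf g+c_1h^\beta\Psi_{x,h}\big),\qquad\text{so that}\qquad\tau(x)=\pm c_1h^\beta. \tag{C.5}$$

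With probability tending to one, all coefficients are at most $\log n$ in absolute value. Then $\eta\|g_l\|_\beta\lesssim\eta M^\beta\log n=1/\log n$. Hence $\mu_1^\pm\in\mathcal F(L)$ with prior probability $1-o(1)$.

**Step 3: Groups of linked observations.** Join two observations if they are linked at some level. Call the covariate sample *good* if:

- (i) $|\xi(X_i)|\le1$ for all $i$, and no $X_i$ is linked to $x$;
- (ii) every connected component has at most $J$ observations;
- (iii) every component has a level at which no two of its observations are linked.

We claim that the sample is good with probability $1-o(1)$. By Lemma A.4 and Equations C.1 and C.3, with probability at least $1-C/n$,

$$\max_i|\xi(X_i)|\lesssim\frac{b(\log n)^q}{\eta\theta^J}\lesssim n^{-\delta/2}(\log n)^C\to0.$$

A uniform point is $l$-linked to a given point with probability at most $\lambda=(4/M)^q\lesssim n^{-1-1/J}/\log n$. Since $nJ\lambda\to0$, condition (i) holds with probability $1-o(1)$.

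If (ii) fails, the graph contains a tree on $J+1$ observations. Integrating out one leaf at a time bounds the expected number of such trees by $Cn^{J+1}(J\lambda)^J\to0$.

If (ii) holds and (iii) fails, some set of at most $J$ observations contains a link at every level. Different levels use independent columns, so this has probability at most $Cn^J\lambda^J\to0$.

**Step 4: A component cannot reveal the sign.** Fix a good covariate sample and a component $\mathcal O$. First ignore the clipping of $\pi$. Given the fields, observation $i$ then contributes the likelihood factor

$$\Lambda_i^\pm=\begin{cases}\tfrac12f(X_i)\,\varphi_{\sigma^2}\big(y_i-\mu_1^\pm(X_i)\big),&w_i=1,\\[2pt]\big(1-\tfrac12f(X_i)\big)\varphi_{\sigma^2}(y_i),&w_i=0.\end{cases}$$

We show that, for all values of $(w_i,y_i)_{i\in\mathcal O}$,

$$\mathbb E_G\prod_{i\in\mathcal O}\Lambda_i^+=\mathbb E_G\prod_{i\in\mathcal O}\Lambda_i^-. \tag{C.6}$$

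The expectations are finite. Indeed, (i) gives

$$|\log f(X_i)|\le C\theta\big(1+\|\mathbf g(X_i)\|_2^2\big),\qquad\text{hence}\qquad\mathbb E_Gf(X_i)^{2J}\le C. \tag{C.7}$$

View $\Lambda_i^\pm$ as a function of $\zeta=\mathbf g(X_i)$ and $y_i$. For a treated unit, $2\varphi_{\rm Id}(\zeta)\Lambda_i^\pm$ is the density of a normal vector $(\zeta_1,\ldots,\zeta_J,y_i)$. By Equation C.4 and the choice of $\sigma^2$, its mean is $(\theta\xi(X_i),0,\ldots,0)$. Its covariance matrix is tridiagonal, with unit diagonal and successive off-diagonal entries

$$\theta,\ \ldots,\ \theta,\ \pm\eta.$$

Let $l_0$ be a level as in (iii). The variables $g_{l_0}(X_i)$, $i\in\mathcal O$, are independent standard normals, and they are independent of the other levels. We may therefore integrate them out separately in each factor.

In the normal vector above, the blocks $(\zeta_l)_{l<l_0}$ and $((\zeta_l)_{l>l_0},y_i)$ are independent, and the second block is centered. Negating $(\zeta_l)_{l>l_0}$ thus turns the integrated factor of a treated unit under $+$ into its integrated factor under $-$. If $l_0=J$, the two already agree. The same argument without $y_i$ shows that this negation leaves the integrated factor of a control unit unchanged.

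Negating all coefficients at levels above $l_0$ preserves their distribution. This proves Equation C.6.

**Step 5: Clipping and conclusion.** By Equation C.7, clipping affects $X_i$ only if $\|\mathbf g(X_i)\|_2^2>(\log n)^{3/2}$. This has probability $O(n^{-4})$.

The $L^1$ norm of $\Lambda_i^\pm$ in $(w_i,y_i)$ is at most $1+f(X_i)$. By (ii), Equation C.7, and Hölder's inequality, clipping therefore changes either side of Equation C.6 by $O(n^{-2})$ in $L^1$. So the two actual mixture laws of $(W_i,Y_i)_{i\in\mathcal O}$ are within $O(n^{-2})$ in total variation.

Different components use disjoint coefficients. Given good covariates, each mixture law is thus a product over at most $n$ components, and the two differ by $O(1/n)$. The covariates have the same law under both priors. By Step 3, the total variation distance between the two mixture laws of the full sample tends to zero.

Suppose that Equation 2.4 held with $\rho<c_1h^\beta$. By Step 2, the sign of $\widehat\tau(x)$ would identify the prior with both error probabilities at most $\alpha+o(1)$. Since $\alpha<1/2$, this is impossible for large $n$. ■

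## D Proofs for Results in Section 5

*Proof of Theorem 5.1.* The upper bounds follow from Theorems 3.2 and 3.3, the latter applied at level $\alpha/2$. Here we use that $b_n^2\le k\log n/n$ when $2\beta\ge q$.

For the lower bounds, take $X$ uniform, $\pi=1/2$, $\mu_0=0$, and standard normal errors. Let $H\ge16$ be an integer and put $h=1/H$. Consider points whose coordinates lie in $\{h/2,3h/2,\ldots,1-h/2\}$ and are fixed outside $I_1$.

At most $2^\ell H^{\ell/2}$ of these $H^\ell$ points differ from a given one in fewer than $\ell/2$ coordinates. Greedy selection therefore gives a set $\mathcal P$ whose points differ pairwise in at least $\ell/2$ coordinates, with

$$\log|\mathcal P|\ge\frac\ell2\log(H/4)\ge\frac\ell4\log H.$$

For $x\in\mathcal P$, let $\mu_1=c_1h^\beta\Psi_{x,h}$. For distinct $x,x'\in\mathcal P$, Lemma A.4 gives $\Psi_{x,h}(x)=1$ and $\Psi_{x',h}(x)\le1/2$. The alternatives are thus $c_1h^\beta/2$ apart in sup-norm. Each has Kullback–Leibler divergence at most $nc_1^2h^{2\beta+q}\ell^{-q}$ from the model with $\mu_1=0$.

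By Fano's inequality with $c_1$ small, both minimax half-widths are at least $ch^\beta$ whenever

$$nh^{2\beta+q}\lesssim k^{q+1}\log H. \tag{D.1}$$

The choice $H=\max\{16,\lceil(n/k^{q+1})^{1/(2\beta+q)}\rceil\}$ always satisfies Equation D.1 and gives the first claim. If $k^{q+1}\le n^{1-\delta}$, take $H=\lceil(n/(k^{q+1}\log n))^{1/(2\beta+q)}\rceil$. Then $\log H\ge c\log n$, so Equation D.1 holds again. This gives the lower bound in Equation 5.1 for both half-widths. ■

*Proof of Theorem 5.2.* Part 1 follows from Theorems 4.1 and 5.1.

Since $z/n+b_n^2=n^{-\kappa'+o(1)}$, Theorem 3.3 gives

$$\rho_{\rm un}(\mathcal X)\le n^{-\nu(\kappa'-qa)+o(1)}. \tag{D.2}$$

Theorems 4.1 and 5.1 give

$$\rho_{\rm un}(\mathcal X)\ge c\min\{1,n^{-\nu(\kappa-qa)}\}. \tag{D.3}$$

Next, $k^qn^{-\beta/q}\ge(k^qn^{-2\beta/q})^\nu$ is equivalent to $k^{q+\beta}\ge n^{\beta/q}$. Also, a band yields an interval at every point. For $a\ge\beta/(q(q+\beta))$ and every $\delta>0$, Theorem 4.2 therefore gives

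$$\rho_{\rm un}(\mathcal X)\ge c\min\{1,n^{-\nu(2\beta/q-qa)-\delta}\}. \tag{D.4}$$

This restriction on $a$ holds automatically if $qa>2\beta/q$. Taking $\delta$ small, Equations D.2–D.4 prove parts 2 and 3. All lower bounds use uniform covariates, so they also apply under Assumption 3. ■
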